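# Regression and Linear Dynamics Can Be Learned under Arbitrary Unknown Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient estimators for high-dimensional truncated data require the truncation set to be known or to have low complexity. We show that neither is needed to learn how two jointly Gaussian vectors depend on each other, provided that each is truncated by its own rule. Consider a well-conditioned linear regression with $d$ Gaussian features and $d$ responses. A sample is recorded only if the features lie in one unknown set and the responses in another. The sets are arbitrary, subject to a constant survival probability. We recover the coefficient matrix to Frobenius error $\varepsilon$ with $(d\log(1/\varepsilon))^{O(\log(1/\varepsilon))}$ samples and time. The same bound holds for learning a stable linear dynamical system from one trajectory that is visible only inside an arbitrary unknown set. For both problems we prove an information-theoretic lower bound, so their complexity is $d^{\Theta(\log(1/\varepsilon))}$ for all small $\varepsilon\ge\exp(-d^{1/3})$. The algorithm does not estimate the sets. It adds noise whose correlations encode a guess of the coefficients, denoises by least squares, and corrects the guess using the residuals.

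## 1. Introduction

A dataset is truncated when the samples outside some region are never recorded. Instruments have limited ranges and surveys have eligibility rules, and least squares is biased on the data that remain. If the region is known, the bias can be removed in polynomial time, both for linear regression (Daskalakis et al., 2019) and for linear dynamical systems (Plevrakis, 2021).

The region is often unknown, and then the problem changes. The mean of a Gaussian cannot be estimated from any number of samples if the region is arbitrary (Daskalakis et al., 2018). Later work therefore restricts its complexity. For regression with Gaussian features and a region of Gaussian surface area $\Gamma$, Lee et al. (2024) obtain running time $d^{\mathrm{poly}(\Gamma/\varepsilon)}$. For a scalar response truncated to $k$ intervals, Kouridakis et al. (2026) obtain $\mathrm{poly}(dk/\varepsilon)$.

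These results do not say whether the coefficients of a high-dimensional model can be learned when nothing is known about the shape of the region. A basic instance is the system
$$x_{t+1}=Wx_t+\xi_t ,$$
whose state is visible only while it lies in an unknown set $S\subseteq\mathbb R^d$. Two consecutive states form a regression sample, truncated to $S\times S$. Each factor can be arbitrarily complicated, but the rule examines the two states separately. We show that this separation is enough, and we determine its cost.

### 1.1 Our contributions

1. We estimate the coefficient matrix of a Gaussian regression whose features and responses are truncated by arbitrary unknown rules. The sample size and running time are $(d\log\frac1{\alpha\varepsilon})^{O(\log\frac1{\alpha\varepsilon})}$, where $\alpha$ is the survival probability. The complexity of the rules does not enter the bound.

2. We obtain the same guarantee for a stable linear dynamical system, from a single trajectory censored by an arbitrary unknown set.

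3. We prove that both problems require $d^{\Omega(\log(1/\varepsilon))}$ samples. This holds with unlimited computation, and even when only one entry of the matrix is unknown.

### 1.2 Related Works

Kontonis et al. (2019) estimated Gaussians under unknown truncation of bounded VC dimension or surface area, using Hermite expansions in the latter case. Lee et al. (2024) extended the efficient algorithms to general covariances and to regression. Polynomial running time is available under a bounded-degree condition on the set (arXiv:2612.08812). For the mean, statistical query algorithms need $d^{\mathrm{poly}(1/\varepsilon)}$ resources even at constant surface area (Diakonikolas et al., 2024). These works estimate all parameters and allow sets that are not products. We estimate only the interaction between two blocks, and we allow every product set of sufficient mass.

It is classical that exchanging the responses of two samples cancels any selection rule that acts on features and responses separately (Kalbfleisch, 1978; Liang & Qin, 2000; Chan, 2013). This gives a logistic likelihood on differences of samples, analyzed for sparse models with a scalar response by Ning et al. (2017). We use the same cancellation, but on different pairs. Section 3 explains why pairs of independent samples are uninformative in our setting.

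Decoupling a quadratic interaction by conditioning on a noisy copy is the Hubbard–Stratonovich transformation; see Bauerschmidt & Bodineau (2019). Covariances of regression residuals are used to test conditional independence by Shah & Peters (2020). Low-degree approximations of denoisers are used to learn Gaussian mixtures by Gatmiry et al. (2024) and Chen et al. (2024). We fit a ratio of polynomials, linearized as in Padé approximation.

Our lower bound uses random truncation sets, as do Daskalakis et al. (2018) and Kontonis et al. (2019). It correlates the two sets, in the way that Robins et al. (2009) correlate two nuisance functions.

## 2. Separate Truncation Leaves the Coefficients Learnable

Let $z=(x,y)$, where $x$ and $y$ have dimension at most $d$. Before truncation, $z$ has an unknown law $\gamma=\mathcal N(\mu,\Sigma)$. A sample is kept with probability
$$s(z)=s_1(x)s_2(y),$$
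where $s_1,s_2$ are unknown measurable functions with values in $[0,1]$. Indicator functions give truncation to a set $S_1\times S_2$. We receive independent kept samples, and we know constants $K\ge1$ and $\alpha\le1/2$ such that
$$K^{-1}I\preceq\Sigma\preceq KI,\qquad p:=\mathbb E_\gamma\, s\ge\alpha. \tag{1}$$

The target is the block $\Theta=-(\Sigma^{-1})_{yx}$. The density of a kept sample has the form
$$\exp(y^\top\Theta x)\,a(x)\,b(y), \tag{2}$$
where the unknown functions $a,b$ absorb the selection rules. If $y=Wx+w_0+\xi$ with Gaussian $x$ and independent $\xi\sim\mathcal N(0,I)$, then $\Theta=W$. In that case $K$ is a constant whenever the feature covariance, its inverse, and $W$ have bounded operator norms. The Frobenius norm of $W$ may be of order $\sqrt d$.

Throughout, $C$ and $c$ denote positive constants that depend only on $K$ and may change between occurrences. Running time counts arithmetic operations.

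**Theorem 1.** *Assume (1) and let $\varepsilon\in(0,1/2]$. There is an algorithm with sample size and running time*
$$\Big(d\log\frac{1}{\alpha\varepsilon}\Big)^{C\log\frac1{\alpha\varepsilon}} \tag{3}$$
*whose output satisfies $\|\hat\Theta-\Theta\|_F\le\varepsilon$ with probability at least $0.9$.*

**Remark 1.** The function $s_1$ can be absorbed into the law of the features. Theorem 1 therefore also covers truncation of the responses alone, when the features have any unknown density bounded by a constant multiple of a well-conditioned Gaussian density.

In a linear dynamical system, the dynamics supply the Gaussian law of the features.

**Corollary 1.** *Let $x_{t+1}=Wx_t+\xi_t$ in $\mathbb R^d$, where $x_0$ and the vectors $\xi_t\sim\mathcal N(0,I)$ are independent and $\mathbb E|x_0|^2\le Kd$. Suppose that the stationary covariance $\Sigma_\infty=\sum_{j\ge0}W^j(W^j)^\top$ satisfies $\Sigma_\infty\preceq KI$. Let $S$ be an unknown measurable set of mass at least $\alpha$ under $\mathcal N(0,\Sigma_\infty)$. At time $t$ we observe $x_t$ if $x_t\in S$, and a blank otherwise. Then $W$ can be estimated to Frobenius error $\varepsilon$, with probability at least $0.8$, with trajectory length and running time of the form (3).*

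## 3. Correlated Noise Exposes the Error of a Guess

Take two independent samples from (2). Exchanging $y$ and $y'$ multiplies their joint density by $\exp(-(y-y')^\top\Theta(x-x'))$, which does not involve $a$ or $b$. In high dimension this fact is of little direct use. For example, let $W=I$ and let the features be standard Gaussian. Then $(y-y')^\top W(x-x')$ is positive except with probability $e^{-\Omega(d)}$. With subexponentially many samples, all pairs are separated and the pairwise logistic likelihood has no maximizer.

We use pairs that are independent only conditionally on an auxiliary variable. Given a guess $T$ with $\|T\|_{\rm op}\le K$, set
$$\Lambda=\begin{pmatrix}2KI&T^\top\\T&2KI\end{pmatrix},\qquad u=z+\zeta,\qquad\zeta\sim\mathcal N(0,\Lambda^{-1}), \tag{4}$$
where $z$ is a kept sample and $\zeta$ is independent noise that we generate. Note that $KI\preceq\Lambda\preceq3KI$. Conditioning on $u$ replaces the interaction $\Theta$ by the error $\Delta=\Theta-T$.

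**Proposition 1.** *Let $(x,y)$ and $(x',y')$ be independent draws from the law of $z$ given $u$, and let $\omega=(y-y')^\top\Delta(x-x')$. Then, for the Frobenius inner product,*
$$\langle\operatorname{Cov}(y,x\mid u),\Delta\rangle=\tfrac12\,\mathbb E[\omega\tanh(\omega/2)\mid u]\ \ge\ 0 .$$

This holds for every $u$. Hence any nonnegatively weighted average of the conditional covariances has a nonnegative inner product with the error. Estimating such an average does not require two draws with the same $u$. It requires only the denoiser $\mathbb E[y\mid u]$.

## 4. Least Squares Finds a Rational Denoiser

By Bayes' rule, the denoiser is a ratio of two functions that the noise has smoothed. Each is close to a polynomial of logarithmic degree, whatever the selection rules are. We fit the numerator and the denominator together.

For sufficiently large integers $C_0,C_1,C_2$, chosen in this order and depending only on $K$, put
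$$\eta=\varepsilon\alpha^{C_0},\qquad k=\lceil C_1\log(1/\eta)\rceil,\qquad\ell=C_2k .$$
Write $\|f\|=(\mathbb E|f|^2)^{1/2}$ for functions of $(z,u)$. Let $\Pi$ be the orthogonal projection onto polynomials in $u$ of degree at most $\ell$, applied coordinatewise.

Let $h(u)$ be a scalar polynomial of degree at most $k$. Let $g(u)$ be a polynomial of degree at most $k+1$ with values in the space of $y$. Define
$$J(h,g)=\|h-1\|^2+\eta^{-2}\,\|\Pi(hy-g)\|^2, \tag{5}$$
$$D(h,g)=\mathbb E\big[\operatorname{sgn}(h)\,(hy-g)\,x^\top\big]. \tag{6}$$
The second term of $J$ asks $g/h$ to act as the denoiser on polynomial test functions. The first term excludes the solution $h=0$. Both are convex quadratics in the coefficients of $(h,g)$.

**Proposition 2.** *Assume (1) and $|\mu|\le1+\sqrt{2K\log(1/\alpha)}$. For every $T$ with $\|T\|_{\rm op}\le K$:*

*(a) The minimum of $J$ is at most $1-\alpha/2$.*

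*(b) If $J(h,g)\le1-\alpha/4$ and $\|\Delta\|_F\ge\varepsilon/2$, then $\langle D(h,g),\Delta\rangle\ge2\eta\|\Delta\|_F$.*

The algorithm first subtracts an empirical mean from the data, which ensures the condition on $\mu$. It starts from $T=0$ and repeats the following steps.

1. Draw a fresh batch, add the noise (4), and minimize (5) with all moments replaced by empirical moments.
2. On another fresh batch, add the noise (4) and compute the empirical version $\hat D$ of (6).
3. Replace $T$ by $T+\beta\hat D$ and clip its singular values at $K$.

The output is the last iterate. The step size $\beta$, the batch size and the number of rounds are given in Appendix C.

**Remark 2.** The degrees $k$ and $\ell$ do not depend on $d$. The denoiser has up to $d$ coordinates, but its nonlinear part has a norm bounded in terms of $\alpha$ alone.

## 5. Quasi-Polynomially Many Samples Are Necessary

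The logarithmic exponent in Theorem 1 cannot be improved by any estimator.

**Theorem 2.** *There are absolute constants $c,d_0>0$ such that the following holds for $d\ge d_0$ and $\exp(-d^{1/3})\le\varepsilon\le10^{-4}$.*

*(a) Let $x\sim\mathcal N(0,I_d)$ and $y=Wx+\xi$, with $\|W\|_{\rm op}\le1$. Truncate the samples to an unknown set $S_1\times S_2$ of probability at least $1/10$. An estimator that attains error $\varepsilon$ with probability $2/3$ on all such instances needs at least $d^{c\log(1/\varepsilon)}$ samples.*

*(b) The same bound holds for the trajectory length in Corollary 1, with $K=2$, $\alpha=1/100$ and a stationary initial state.*

*Both statements hold even if all entries of $W$ but one are known.*

The proof defines $S_1$ and $S_2$ through correlated random polynomials of degree about $k$. Evaluated at the two halves of one sample, these polynomials have correlation $e^{-O(k)}$. Evaluated at different samples, they have correlation $d^{-\Omega(k)}$. So the two rules behave as if they shared a weak, fresh source of randomness on each sample. They can use it to imitate a change of size $e^{-O(k)}$ in one coefficient.

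## 6. Discussion

**What can be identified.** Separate selection can multiply the density by an exponential factor in one coordinate of $x$ or $y$ over a bounded interval. The mean and the diagonal blocks of $\Sigma^{-1}$ are therefore not identifiable in general. If the regression noise has an unknown covariance $\Sigma_\xi$, Theorem 1 recovers $\Sigma_\xi^{-1}W$.

**The product structure.** Some restriction on joint selection is necessary. For two Gaussian densities $\gamma,\gamma'$, the rules $\min(1,\gamma'/\gamma)$ and $\min(1,\gamma/\gamma')$ produce the same observations.

**What remains open.** Our exponents match up to a constant factor for fixed $K$ and $\alpha$. We have not optimized the dependence on $K$, which matters for systems close to instability. We also do not treat feature distributions beyond those of Remark 1.

## Appendix A. Proof of Proposition 1

The likelihood of $u$ is proportional to
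$$\exp\big(-K|x|^2-K|y|^2-y^\top Tx+z^\top\Lambda u\big)$$
as a function of $z$. By (2), the conditional density of $z$ therefore has the form $\exp(y^\top\Delta x)a_u(x)b_u(y)$.

It follows that the conditional density of $(z,z')$ is $e^{\omega/2}q(z,z')$, where $q$ is invariant under exchanging $y$ and $y'$. The exchange sends $\omega$ to $-\omega$. Averaging each integrand with its exchanged version gives
$$\mathbb E[\omega\mid u]=\int\omega\sinh(\omega/2)\,q=\int\omega\tanh(\omega/2)\cosh(\omega/2)\,q=\mathbb E[\omega\tanh(\omega/2)\mid u].$$
Conditional independence gives $\mathbb E[\omega\mid u]=2\langle\operatorname{Cov}(y,x\mid u),\Delta\rangle$. ∎

## Appendix B. Proof of Proposition 2

We use four facts about Gaussian measures.

**(F1) Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $f$ of degree at most $j$ satisfies $\|f\|_{L^q}\le(q-1)^{j/2}\|f\|_{L^2}$ for $q\ge2$. By Minkowski's inequality, this also holds for vector-valued $f$ with the Euclidean norm.

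**(F2) Anticoncentration** (Carbery & Wright, 2001). A nonzero polynomial $f$ of degree at most two satisfies $\Pr(|f|\le\delta\|f\|_{L^2})\le C\sqrt\delta$, with an absolute constant $C$.

**(F3) Reverse hypercontractivity** (Borell, 1982; Chen, Dafnis & Paouris, 2015). Let $v,v'$ be jointly Gaussian. Suppose every linear function of $v$ has correlation at most $\rho<1$ with every linear function of $v'$. Then $\mathbb E f(v)f'(v')\ge\|f\|_{L^{1-\rho}}\|f'\|_{L^{1-\rho}}$ for nonnegative $f,f'$. For functions with values in $[0,1]$, this implies
$$\mathbb E f(v)f'(v')\ge(\mathbb Ef\cdot\mathbb Ef')^{1/(1-\rho)} .$$

**(F4) Mean shift.** If a law has density at most $1/b$ relative to $\mathcal N(v_0,V)$, then its mean is within $\sqrt{2\|V\|_{\rm op}\log(1/b)}$ of $v_0$. Indeed, for a unit vector $e$ and $\lambda>0$, Jensen's inequality gives $\lambda\,\mathbb E[e^\top(v-v_0)]\le\log(1/b)+\lambda^2\|V\|_{\rm op}/2$. Now optimize over $\lambda$.

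Fix $T$. The symbols $\mathbb E$ and $\Pr$ refer to the experiment (4). The symbols $\mathbb E_\gamma$, $\Pr_\gamma$ and $\|\cdot\|_{\gamma,q}$ refer to the same experiment without truncation, the last being its $L^q$ norm.

Without truncation, $z$ given $u$ has law $\mathcal N(L(u),V)$, where
$$V=(\Sigma^{-1}+\Lambda)^{-1},\qquad L(u)=V(\Sigma^{-1}\mu+\Lambda u),\qquad(4K)^{-1}I\preceq V\preceq I .$$
Since $\Sigma\preceq KI$, all correlations between linear functions of $z$ and of $u$ are then at most $\rho:=\sqrt{1-1/(4K^2)}$. Put $M=1/(1-\rho)$, and define
$$H(u)=\mathbb E_\gamma[s(z)\mid u]\in(0,1],\qquad G(u)=\mathbb E_\gamma[(z-L(u))s(z)\mid u].$$

Truncation multiplies the density of $u$ by $H/p$, and the conditional density of $z$ by $s/H$. Together with (F4), this gives
$$m(u):=\mathbb E[z\mid u]=L+G/H,\qquad|G/H|^2\le2\log(1/H),\qquad|G|^2\le H. \tag{7}$$
Consequently, for functions $f$ of $u$,
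$$\|f\|\le\alpha^{-1/2}\|f\|_{\gamma,2},\qquad\|fG/H\|\le\alpha^{-1/2}\|f\|_{\gamma,2}, \tag{8}$$
where $f$ is scalar in the second inequality. Subscripts $x$ and $y$ denote the two blocks of a vector.

**Lemma 1.** *Let $q_0=1+1/\rho>2$.*

*(i) For every $j\ge1$ there are polynomials $H^{(j)},G^{(j)}$ of degree at most $j$ with*
$$\|H-H^{(j)}\|_{\gamma,q_0}+\|G-G^{(j)}\|_{\gamma,q_0}\le Ce^{-cj}.$$

*(ii) Every scalar or vector polynomial $f(u)$ of degree at most $j$ satisfies $\|f\|_{\gamma,2}\le\alpha^{-C}C^j\|f\|$.*

*(iii) $\mathbb E_\gamma|G/H|^2\le2M/\alpha$.*

*Proof.* (i) After separate affine changes of coordinates in $z$ and $u$, the untruncated pair consists of independent standard bivariate Gaussians with correlations in $[0,\rho]$. Conditional expectation maps each Hermite product of degree $i$ in $z$ to the same product in $u$, multiplied by at most $\rho^i$. Since $\|s\|_{\gamma,2}\le1$, the degree-$i$ Hermite component $H_i$ of $H$ satisfies $\|H_i\|_{\gamma,2}\le\rho^i$.

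Differentiating the Gaussian integral that defines $H$ gives $G=\Lambda^{-1}\nabla H$. The untruncated covariance of $u$ is at least $K^{-1}I$, so $\|\nabla H_i\|_{\gamma,2}\le\sqrt{Ki}\,\rho^i$. Thus $G=\sum_i\Lambda^{-1}\nabla H_i$, and the $i$th term has norm at most $\sqrt i\rho^i$. Truncate both series at $i=j$. By (F1), the total error is at most
$$\sum_{i>j}(q_0-1)^{i/2}(1+\sqrt i)\rho^i=\sum_{i>j}(1+\sqrt i)\rho^{i/2}\le Ce^{-cj}.$$

(ii) For every set $B$ of values of $u$, (F3) gives
$$\Pr(B)\ge\mathbb E_\gamma[H\mathbf 1_B]\ge\big(\alpha\Pr\nolimits_\gamma(B)\big)^M. \tag{9}$$
Take $B=\{|f|^2\ge\|f\|_{\gamma,2}^2/2\}$. The Paley–Zygmund inequality and (F1) give $\Pr_\gamma(B)\ge9^{-j}/4$. Hence $\|f\|^2\ge\frac12(\alpha9^{-j}/4)^M\|f\|_{\gamma,2}^2$.

(iii) Apply the second inequality of (9) to $B=\{H\le e^{-t}\}$. It gives $\Pr_\gamma(H\le e^{-t})\le e^{-t/M}/\alpha$. Thus $\mathbb E_\gamma\log(1/H)\le M/\alpha$, and (7) completes the proof. ∎

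**Proof of Proposition 2(a).** Take $h=H^{(k)}$ and $g=hL_y+G_y^{(k)}$. Then
$$\mathbb E[hy-g\mid u]=(h-H)G_y/H+G_y-G_y^{(k)}.$$
By (8) and Lemma 1(i), both $\|\Pi(hy-g)\|$ and $\|h-H\|$ are at most $\delta:=C\alpha^{-1/2}e^{-ck}$. For large $C_1$ we have $\delta\le\alpha\eta/10$.

Next, $\mathbb EH=\mathbb E_\gamma H^2/p\ge p\ge\alpha$, so $\|1-H\|^2\le1-\mathbb EH\le1-\alpha$. Therefore
$$J(h,g)\le(\sqrt{1-\alpha}+\delta)^2+\delta^2/\eta^2\le1-\alpha/2 .\qquad∎$$

The next lemma shows that passing the polynomial tests forces the whole residual to be small wherever $H$ is not small.

**Lemma 2.** *If $J(h,g)\le1$, then $r:=hm_y-g$ satisfies $\mathbb E[H|r|^2]\le4\eta^2$.*

*Proof.* The constants in this proof do not depend on $C_2$. We use $1/\alpha\le1/\eta\le e^k$.

Since $r=\mathbb E[hy-g\mid u]$, the hypothesis gives $\|h\|\le2$ and $\|\Pi r\|\le\eta$. Write
$$r=hG_y/H+f,\qquad f=hL_y-g,$$
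where $f$ is a polynomial of degree at most $k+1\le\ell$. Lemma 1(ii) and (8) bound $\|h\|_{\gamma,2}$ and $\|hG_y/H\|$ by $e^{Ck}$. Because $f=\Pi r-\Pi(hG_y/H)$, bounds of the same form follow for $\|f\|$ and $\|r\|$. Lemma 1(ii) then gives one for $\|f\|_{\gamma,2}$.

Let $j=\ell-k-1$. We approximate $Hr=hG_y+Hf$ by
$$P=hG_y^{(j)}+H^{(j)}f,$$
a polynomial of degree at most $\ell$. Define $q_1$ by $1/q_0+1/q_1=1/2$. Then (8), Hölder's inequality, (F1) and Lemma 1(i) give
$$\|Hr-P\|\le\alpha^{-1/2}\big(\|h\|_{\gamma,q_1}+\|f\|_{\gamma,q_1}\big)Ce^{-cj}\le e^{Ck-cj}.$$
For large $C_2$, it follows that $\|Hr-P\|\le\eta$ and $\|r\|\,\|Hr-P\|\le\eta^2$.

Put $X^2=\mathbb E[H|r|^2]$. Since $H\le1$, we have $\|P\|\le\|Hr\|+\eta\le X+\eta$. Hence
$$X^2=\mathbb E[(\Pi r)^\top P]+\mathbb E[r^\top(Hr-P)]\le\eta(X+\eta)+\eta^2,$$
which implies $X\le2\eta$. ∎

**Proof of Proposition 2(b).** We have $\mathbb E[(hy-g)x^\top\mid u]=h\operatorname{Cov}(y,x\mid u)+rm_x^\top$. By Proposition 1,
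$$\langle D,\Delta\rangle=\tfrac12\mathbb E\big[|h|\,\omega\tanh(\omega/2)\big]+\mathbb E\big[\operatorname{sgn}(h)\,r^\top\Delta m_x\big]. \tag{10}$$
The constants below do not depend on $C_0,C_1,C_2$.

*The second term is small.* Jensen's inequality gives $\mathbb E_\gamma|\Delta L_x|^2\le\mathbb E_\gamma|\Delta x|^2\le(K+|\mu|^2)\|\Delta\|_F^2$. With Lemma 1(iii), this yields
$$\mathbb E\big[|\Delta m_x|^2/H\big]=p^{-1}\mathbb E_\gamma|\Delta m_x|^2\le\alpha^{-C}\|\Delta\|_F^2 .$$
By Cauchy–Schwarz and Lemma 2, the second term of (10) has absolute value at most $\eta\alpha^{-C}\|\Delta\|_F$.

*The first term is large.* From
$$1-\alpha/4\ge\|h-1\|^2\ge(1-\alpha/16)^2\Pr(h<\alpha/16)\ge\Pr(h<\alpha/16)-\alpha/8$$
we obtain $\Pr(h\ge\alpha/16)\ge\alpha/8$.

Without truncation, $z-z'\sim\mathcal N(0,2V)$. The variance formula for Gaussian quadratic forms then gives $\|\omega\|_{\gamma,2}\ge\|\Delta\|_F/(2K)$. With truncation, the law of $(u,z,z')$ has density $s(z)s(z')/(pH(u))$ relative to its untruncated law. Also $\Pr(H\le\tau)\le\tau/\alpha$ for every $\tau>0$. By (F2),
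$$\Pr\big(|\omega|\le\delta\|\Delta\|_F\big)\le\frac\tau\alpha+\frac{C\sqrt\delta}{\alpha\tau}.$$
This is at most $\alpha/16$ for $\tau=\alpha^2/32$ and $\delta=c\alpha^8$.

So with probability at least $\alpha/16$, both $h\ge\alpha/16$ and $|\omega|\ge\delta\|\Delta\|_F$. The integrand in the first term of (10) is nonnegative. When $\|\Delta\|_F\ge\varepsilon/2$, that term is therefore at least
$$\tfrac12(\alpha/16)^2\,\delta\tanh(\delta\varepsilon/4)\,\|\Delta\|_F\ge\varepsilon\alpha^C\|\Delta\|_F .$$

Altogether, $\langle D,\Delta\rangle\ge(\varepsilon\alpha^C-\eta\alpha^{-C})\|\Delta\|_F$. For large $C_0$, this is at least $2\eta\|\Delta\|_F$. ∎

## Appendix C. Proof of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Let $N=(dk)^k$. Call a quantity *moderate* if it is at most $N^C$, uniformly in $T$. The numbers $1/\alpha$, $1/\varepsilon$ and $1/\eta$ are moderate. Every moderate quantity is bounded by an expression of the form (3).

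*Centering.* By (F4), $|\mathbb Ez-\mu|\le\sqrt{2K\log(1/\alpha)}$. Also $\mathbb E|z-\mu|^2\le2Kd/\alpha$. So the mean of $O(Kd/\alpha)$ samples is within distance $1$ of $\mathbb Ez$ with probability $0.99$. Subtracting it preserves the model and $\Theta$, and gives the bound on $\mu$ required by Proposition 2.

*Conditioning of the least squares problem.* The number of monomials in $(z,u)$ of degree $O(\ell)$ is moderate. So are their moments, which are at most $1/\alpha$ times the corresponding absolute Gaussian moments.

Let $\phi(u)$ list the monomials of degree at most $\ell$, and let $\Gamma=\mathbb E\phi\phi^\top$. Suppose a polynomial $f$ of this degree has $\|f\|\le1$. By Lemma 1(ii), its Hermite coefficients in the whitened variable are moderate. Expanding these Hermite polynomials into monomials of $u$ costs a factor of at most $(Cd\ell(1+|\mu|))^{C\ell}$, which is moderate. Hence $\|\Gamma^{-1}\|_{\rm op}$ is moderate.

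For scalar $F$ we have $\|\Pi F\|^2=\mathbb E[F\phi]^\top\Gamma^{-1}\mathbb E[F\phi]$. In terms of the coefficient vector $w$ of $(h,g)$, we can thus write
$$J=1-2b^\top w+w^\top Qw,\qquad w^\top Qw=\|h\|^2+\eta^{-2}\|\Pi(hy)-g\|^2,$$
where $b$ and $Q$ have moderate norms.

If $w^\top Qw\le1$, then $\|h\|\le1$. So the coefficients of $h$ are moderate, and so is $\|hy\|$. Then $\|g\|\le\eta+\|hy\|$ is moderate, and so are the coefficients of $g$. This shows that $\|Q^{-1}\|_{\rm op}$ is moderate.

*Sampling error.* Suppose all the moments used in $J$ are estimated to accuracy $\delta$, a sufficiently large negative power of $N$. The identity $A^{-1}-\hat A^{-1}=A^{-1}(\hat A-A)\hat A^{-1}$ shows that $\Gamma^{-1}$, $Q$ and the minimizer $Q^{-1}b$ change by at most $N^C\delta$. By Proposition 2(a), the empirical minimizer then satisfies $J(h,g)\le1-\alpha/4$. Its coefficients are moderate.

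Given this pair, the integrand of (6) has a moderate second moment. By Chebyshev's inequality, batches of moderate size give the required moment estimates and
$$\|\hat D-D\|_F\le\eta,\qquad\|\hat D\|_F\le B,$$
where $B\ge1$ is a fixed moderate bound that does not depend on the batch size. The failure probability can be made any prescribed negative power of $N$.

*Convergence.* Take $\beta=\eta\varepsilon/(2B^2)$ and run $\lceil2K^2d/(\beta\eta\varepsilon)\rceil+1$ rounds. This number is moderate, so the batches can be chosen to make all rounds succeed with probability $0.95$.

Clipping singular values is the Frobenius projection onto a convex set containing $\Theta$, so it does not increase the error. If $\|\Delta\|_F\ge\varepsilon/2$, then Proposition 2(b) gives $\langle\hat D,\Delta\rangle\ge\eta\varepsilon/2$. Therefore
$$\|\Delta_{\rm new}\|_F^2\le\|\Delta\|_F^2-\beta\eta\varepsilon+\beta^2B^2=\|\Delta\|_F^2-\beta\eta\varepsilon/2 .$$
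If $\|\Delta\|_F<\varepsilon/2$, then $\|\Delta_{\rm new}\|_F\le\varepsilon/2+\beta B\le\varepsilon$.

Initially $\|\Delta\|_F^2\le K^2d$. The error thus falls below $\varepsilon/2$ during the run, and it never exceeds $\varepsilon$ afterwards. Each round consists of averaging and linear algebra of moderate size. ∎

The remaining proofs use a standard consequence of Pinsker's inequality. If $\Sigma_0\succeq I/2$, then
$$d_{\rm TV}\big(\mathcal N(\mu_0,\Sigma_0),\mathcal N(\mu_1,\Sigma_1)\big)=O\big(|\mu_0-\mu_1|+\|\Sigma_0-\Sigma_1\|_F\big). \tag{11}$$

**Proof of Corollary 1.** Let $\rho_0=\sqrt{1-1/K}$. The identity $\Sigma_\infty=W\Sigma_\infty W^\top+I$ gives $\|\Sigma_\infty^{-1/2}W\Sigma_\infty^{1/2}\|_{\rm op}\le\rho_0$. Hence $\|W^j\|_{\rm op}\le\sqrt K\rho_0^j$, and $\mathbb E|x_t|^2\le Cd$ for all $t$.

A stationary pair $(x_t,x_{t+1})$ is Gaussian with $\Theta=W$. Its covariance has eigenvalues in $[1/(4K),4K^2]$. Correlations between linear functions of its two halves are at most $\rho_0$. By (F3), both halves lie in $S$ with probability at least $\alpha^{4K}$. Let $n$ be the sample size of Theorem 1 for the parameters $4K^2$ and $\alpha^{4K}$, and let $n'=\lceil100n\alpha^{-4K}\rceil$.

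Given the past up to time $t$, the state $x_{t+j}$ has law
$$\mathcal N\big(W^jx_t,\ \Sigma_\infty-W^j\Sigma_\infty(W^j)^\top\big).$$
By (11), its expected total variation distance from stationarity is at most $C\sqrt d\rho_0^j$.

Select $n'$ pairs of consecutive times, each preceded by a gap of $C\log(n'd)$ steps. The selected pairs of states are jointly within total variation distance $0.01$ of independent stationary pairs. Among $n'$ independent stationary pairs, at least $n$ are fully observed with probability $0.98$. Apply Theorem 1 to the first $n$ of them, with $s_1=s_2=\mathbf 1_S$. ∎

## Appendix D. Proof of Theorem 2

Notation in this appendix is local. Put
$$m=d-1,\qquad k=\lfloor\log_{100}(1/\varepsilon)\rfloor-1,\qquad n=\lceil m^{k/10}\rceil,\qquad\theta=3\varepsilon .$$
Then $1\le k=O(m^{1/3})$ and $k=\Omega(\log(1/\varepsilon))$. All $o(1)$ terms are uniform in this range as $d\to\infty$.

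Write $x=(x_0,\bar x)$ and $y=(y_0,\bar y)$ in $\mathbb R\times\mathbb R^m$. The two hypotheses are
$$W^{(0)}=\operatorname{diag}(0,I_m),\qquad W^{(1)}=\operatorname{diag}(\theta,I_m).$$
We give the estimator more information than the truncated model does. In a *censored pair*, $x$ is shown if $x\in S_1$ and is otherwise replaced by a blank, and likewise for $y$ and $S_2$. We construct random sets under each hypothesis so that the two laws of $n$ censored pairs are at total variation distance $o(1)$.

**Step 1: random polynomials.** Define
$$\kappa(t)=(2k+1)\binom{2k}{k}\int_0^{2t}v^k(1-v)^k\,dv=\sum_{i=k+1}^{2k+1}c_it^i,\qquad Z=\sum_i|c_i| .$$
The beta integral gives $\kappa(1/2)=1$, so $Z\ge2^{k+1}\ge4$. Expanding the integrand gives $Z\le4\cdot24^k\le100^k$. Bounding the integral between $1$ and $2t$ gives
$$|\kappa(t)-1|\le4\cdot16^k\delta^{k+1}\qquad\text{whenever }|t-\tfrac12|\le\delta\le\tfrac12. \tag{12}$$

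Let $\Xi_i$ be independent tensors of order $i$ with independent standard Gaussian entries. For $a,b\in\{\pm1\}^m$, set
$$F(a)=\sum_i\sqrt{\frac{|c_i|}{Zm^i}}\,\langle\Xi_i,a^{\otimes i}\rangle,\qquad F'(b)=\sum_i\operatorname{sgn}(c_i)\sqrt{\frac{|c_i|}{Zm^i}}\,\langle\Xi_i,b^{\otimes i}\rangle .$$
These are jointly Gaussian processes with mean zero and variance one. In terms of the overlap $R(a,b)=a^\top b/m$, we have $\mathbb EF(a)F'(b)=\kappa(R(a,b))/Z$. Any covariance between values of $F$ or $F'$ at two points with overlap $R$ has absolute value at most $|R|^{k+1}$.

Take $n+2$ independent copies $(F_j,F'_j)$, independent of the data. For a sample $(x,y)$, evaluate $F_j$ at $a=\operatorname{sgn}(\bar x)$ and $F_j'$ at $b=\operatorname{sgn}(\bar y)$.

**Step 2: the values behave like fresh randomness.** In the *ideal experiment*, replace these values, for every sample and every $j$, by independent pairs of standard Gaussians with correlation $1/Z$, independent of the data. We claim that this changes the joint law of the $n$ samples and their values by $o(1)$ in total variation.

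Within one sample, corresponding coordinates of $\bar x$ and $\bar y$ have correlation $1/\sqrt2$. So $R(a,b)$ has mean $\frac2\pi\arcsin(1/\sqrt2)=\frac12$. Overlaps between different samples have mean zero. By Hoeffding's inequality, all these overlaps are within $\delta=m^{-1/4}$ of their means, except with probability $O(n^2e^{-\sqrt m/2})=o(1)$.

Condition on such data. The values are jointly Gaussian, with one covariance block of size $2n$ for each $j$. By (12) and Step 1, every entry of a block is within $(16\delta)^k$ of its ideal value. The ideal covariance is at least $\frac34I$. By (11), the distance is
$$O\big(n^{3/2}(16\delta)^k\big)=O\big((16m^{-1/10})^k\big)=o(1).$$

**Step 3: the sets.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\chi_j$ be the orthonormal Hermite polynomials. Their three-term recurrence gives $|\chi_j|\le2^j$ on $[-1,1]$. Put
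$$\sigma=\sqrt{1+\theta^2},\qquad r=\theta/\sigma,\qquad\nu=\tfrac2\pi\arcsin(1/Z)\ge\frac1{2Z},\qquad\lambda_j=\sqrt{r^j/\nu}.$$
Since $\varepsilon\le100^{-k-1}$, we have $r\le\nu/16$. Hence $\sum_{j\ge1}2^j\lambda_j\le4\sqrt{r/\nu}\le1$.

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$, and let $\psi=\varphi_\sigma/\varphi$. The inequality $\log\sigma^2\ge1-\sigma^{-2}$ gives $\psi\le1$ on $[-1,1]$. Finally, let $U=\Phi(F_{n+1}(a))$ and $U'=\Phi(F'_{n+2}(b))$.

Under $W^{(1)}$, take
$$S_1=\{x:|x_0|\le1,\ 2U\le1\},\qquad S_2=\{y:|y_0|\le1,\ 2U'\le1\}.$$
Under $W^{(0)}$, take
$$S_1=\Big\{x:|x_0|\le1,\ 2U\le1+\sum_{j=1}^n\lambda_j\chi_j(x_0)\operatorname{sgn}F_j(a)\Big\},$$
$$S_2=\Big\{y:|y_0|\le1,\ 2U'\le\psi(y_0)\Big(1+\sum_{j=1}^n\lambda_j\chi_j(y_0/\sigma)\operatorname{sgn}F'_j(b)\Big)\Big\}.$$
All the thresholds for $2U$ and $2U'$ lie in $[0,2]$.

**Step 4: the ideal experiments agree.** In the ideal experiment, the samples are independent and $U,U'$ are independent uniform variables. The pair $(\bar x,\bar y)$ is independent of $x_0$, $y_0$ and the selection events, and it has the same law under both hypotheses. It therefore suffices to compare what is shown of $x_0$ and $y_0$.

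Under both hypotheses, the subdensity of $x_0$ on the event that $x$ is shown is $\frac12\varphi$ on $[-1,1]$. The subdensity of $y_0$ on the event that $y$ is shown is $\frac12\varphi_\sigma$ on $[-1,1]$.

Now consider the event that both are shown. We have $\mathbb E[\operatorname{sgn}F_j\operatorname{sgn}F_j']=\nu$. So under $W^{(0)}$, the joint subdensity on $[-1,1]^2$ is
$$\tfrac14\varphi(x_0)\varphi_\sigma(y_0)\sum_{j=0}^nr^j\chi_j(x_0)\chi_j(y_0/\sigma).$$
Under $W^{(1)}$, Mehler's formula gives the same expression with the sum extended to infinity. The two subdensities differ in $L^1$ by at most $\sum_{j>n}(4r)^j\le2^{-n}$.

These three subdensities determine the law of a censored pair by inclusion–exclusion. The ideal laws of $n$ censored pairs are therefore at distance $O(n2^{-n})$. By Step 2, the actual laws, averaged over the random sets, are at distance $o(1)$.

**Step 5: the sets have large mass.** In the ideal experiment, both halves are shown with probability at least
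$$\tfrac14\Pr(|x_0|\le1)\Pr(|\xi_0|\le1-\theta)-2^{-n}\ge0.11 .$$
By Chebyshev's inequality and Step 2, the fraction of fully shown pairs in the actual experiment exceeds $0.105$ with probability $1-o(1)$. Given the sets, this fraction is within $0.005$ of the mass of $S_1\times S_2$ with probability $1-o(1)$. So under either hypothesis, that mass is at least $1/10$ with probability $1-o(1)$ over the sets.

**Step 6: conclusion.** For (a), fix sets of mass at least $1/10$. With probability $1-o(1)$, the $n$ censored pairs contain at least $n/20$ fully shown pairs, and these are independent truncated samples. The two matrices differ by $3\varepsilon$ in one entry. An estimator that succeeds with $n/20$ samples would thus identify each hypothesis with probability at least $2/3-o(1)$. This contradicts Step 4. Finally, $n/20\ge d^{c\log(1/\varepsilon)}$ for large $d$.

For (b), consider the stationary system on $\mathbb R^{2d}$ with state $(v_t,w_t)$ and transition matrix
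$$\begin{pmatrix}0&0\\W^{(i)}&0\end{pmatrix},\qquad i\in\{0,1\},$$
observed on $S=S_1\times S_2$. Its stationary covariance is $\operatorname{diag}(I,\,I+W^{(i)}W^{(i)\top})\preceq2I$. The vectors $v_t$ and $w_t$ are independent and have the laws of $x$ and $y$. By Step 5, $S$ has stationary mass at least $1/100$ with probability $1-o(1)$.

The pairs $(v_t,w_{t+1})$ are independent samples of the regression model. A censored trajectory of length $n-1$ is a function of $n$ such censored pairs. By Step 4, it cannot distinguish the two hypotheses either. For an odd state dimension, append an independent noise coordinate that the set ignores. Adjusting $c$ completes the proof. ∎

## References

*A general approach to polynomial-time truncated learning via low-degree moments.* arXiv:2612.08812, 2026.

Bauerschmidt, R. and Bodineau, T. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 2019.

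Borell, C. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 1982.

Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.

Chan, K. C. G. Nuisance parameter elimination for proportional likelihood ratio models with nonignorable missingness and random truncation. *Biometrika*, 2013.

Chen, S., Kontonis, V., and Shah, K. Learning general Gaussian mixtures with efficient score matching. arXiv preprint, 2024.

Chen, W.-K., Dafnis, N., and Paouris, G. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 2015.

Daskalakis, C., Gouleakis, T., Tzamos, C., and Zampetakis, M. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.

Daskalakis, C., Gouleakis, T., Tzamos, C., and Zampetakis, M. Computationally and statistically efficient truncated regression. *COLT*, 2019.

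Diakonikolas, I., Kane, D. M., Pittas, T., and Zarifis, N. Statistical query lower bounds for learning truncated Gaussians. *COLT*, 2024.

Gatmiry, K., Kelner, J., and Lee, H. Learning mixtures of Gaussians using diffusion models. arXiv preprint, 2024.

Janson, S. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

Kalbfleisch, J. D. Likelihood methods and nonparametric tests. *Journal of the American Statistical Association*, 1978.

Kontonis, V., Tzamos, C., and Zampetakis, M. Efficient truncated statistics with unknown truncation. *FOCS*, 2019.

Kouridakis, A., Mehrotra, A., Kalavasis, A., and Caramanis, C. Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534, 2026.

Lee, J. H., Mehrotra, A., and Zampetakis, M. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. *FOCS*, 2024.

Liang, K.-Y. and Qin, J. Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society, Series B*, 2000.

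Ning, Y., Zhao, T., and Liu, H. A likelihood ratio framework for high-dimensional semiparametric regression. *Annals of Statistics*, 2017.

Plevrakis, O. Learning from censored and dependent data: the case of linear dynamics. *COLT*, 2021.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

Shah, R. D. and Peters, J. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 2020.
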